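\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{TV homogenization via the AM--GM inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kontorovich showed that replacing the factors of two product measures by
their averages increases the total variation distance by at most a universal
factor. We give a short proof, which writes $1-\TV$ exactly as a Cauchy
average of the Hellinger transform and then applies the AM--GM inequality.
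The argument has no case analysis and works on any measurable space. It
gives the homogenization inequality with constant $1/2$, where the earlier
proofs gave $0.0115$ for Bernoulli products and $0.1489$ in general.
\end{abstract}

\maketitle

\section{Introduction}

For $\vec p\in[0,1]^n$, the \emph{homogenization} of the product measure
$\Ber(\vec p):=\Ber(p_1)\otimes\cdots\otimes\Ber(p_n)$ is
$\Ber(\bar p)^{\otimes n}$, where $\bar p=\frac1n\sum_jp_j$.
No Markov kernel implements this operation, and it can increase the total
variation distance. Kontorovich \cite[Theorem~1.5]{Kon26a} proved that,
even so,
\begin{equation}\label{eq:ber}
\TV(\Ber(\vec p),\Ber(\vec q))\;\ge\;c\,\TV(\Bin(n,\bar p),\Bin(n,\bar q)),
\qquad \vec p,\vec q\in[0,1]^n,
\end{equation}
with a universal constant $c\approx0.0115$. He later extended the
inequality to arbitrary product measures, with $c>0.1489$
\cite[Theorem~4]{Kon26b}.

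The corresponding statement for the Hellinger distance is easy, because the
affinity $\int\sqrt{PQ}$ factorizes over products and one can apply AM--GM
to the factors. In this note we make the same argument work for $\TV$.
Although $1-\TV$ does not factorize, it is an average of quantities that do.
Their factors are complex numbers, but pairing each observation with one
drawn from the opposite hypothesis replaces each factor by its squared
modulus, and then AM--GM applies.

\medskip\noindent\textbf{Notation.}
Let $[n]:=\{1,\dots,n\}$, and let $\ii$ be the imaginary unit.
We identify probability measures on a measurable space $\Omega$ with their
densities relative to a finite measure $\nu$ dominating the finitely many
under discussion (their sum, for instance). Finite sets carry the counting
measure and product spaces the product reference measure, so in the setting
of \eqref{eq:ber} every integral against $\nu$ is a finite sum. We have
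\[
\TV(P,Q):=\frac12\int|P-Q|\dd\nu=1-\int\min(P,Q)\dd\nu .
\]
By \emph{data processing} we mean the fact that pushing $P$ and $Q$ forward
by the same map cannot increase $\TV$. The \emph{Hellinger transform} of the
pair $(P,Q)$, at the exponent $\frac12+\ii t$, is
\[
H_{P,Q}(t):=\int P^{\frac12+\ii t}\,Q^{\frac12-\ii t}\dd\nu,
\qquad t\in\R,
\]
where $0^{\frac12\pm\ii t}:=0$. Note that
$|H_{P,Q}|\le\int\sqrt{PQ}\dd\nu\le1$. Conjugating the integrand and applying
Fubini's theorem give, respectively,
\begin{equation}\label{eq:rules}
H_{Q,P}=\overline{H_{P,Q}},
\qquad\qquad
H_{P\otimes P',\,Q\otimes Q'}=H_{P,Q}\,H_{P',Q'}.
\end{equation}
Throughout, $P_1,\dots,P_n,Q_1,\dots,Q_n$ are arbitrary probability measures
on $\Omega$, and
\[
\vec P:=\bigotimes_{j=1}^nP_j,\qquad
\vec Q:=\bigotimes_{j=1}^nQ_j,\qquad
\bar P:=\frac1n\sum_{j=1}^nP_j,\qquad
\bar Q:=\frac1n\sum_{j=1}^nQ_j,\qquad
h_j:=H_{P_j,Q_j}.
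\]

\medskip\noindent\textbf{Main results.}
We need two identities, each verified by a direct computation in
Section~\ref{sec:proofs}. The first recovers $\TV$ from the Hellinger
transform. Let $T$ be a Cauchy random variable with density
$\frac{2}{\pi(1+4t^2)}$ on $\R$.

\begin{lemma}\label{lem:cauchy}
For any two probability measures $P,Q$ on the same space,
\[
1-\TV(P,Q)=\E\,H_{P,Q}(T).
\]
\end{lemma}

The second exhibits $\bar P,\bar Q$ as marginals of a pair whose transform is
nonnegative.

\begin{lemma}\label{lem:swap}
The probability measures on $[n]\times\Omega\times\Omega$ defined by
\[
A(j,x,y):=\tfrac1nP_j(x)Q_j(y),
\qquad
B(j,x,y):=\tfrac1nQ_j(x)P_j(y)
\]
have $x$-marginals $\bar P$ and $\bar Q$, respectively, and satisfy
$H_{A,B}=\frac1n\sum_{j=1}^n|h_j|^2$.
\end{lemma}

Together they yield the homogenization inequality.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and all probability measures $P_j,Q_j$, $j\in[n]$, on
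$\Omega$,
\begin{equation}\label{eq:main}
1-\TV(\bar P^{\otimes n},\bar Q^{\otimes n})
\;\ge\;\bigl(1-\TV(\vec P,\vec Q)\bigr)^2 .
\end{equation}
Consequently,
$\TV(\vec P,\vec Q)\ge\frac12\TV(\bar P^{\otimes n},\bar Q^{\otimes n})$,
and \eqref{eq:ber} holds with $c=\frac12$.
\end{theorem}

\begin{proof}
Keeping only the $x$-coordinates maps $A^{\otimes n}$ to $\bar P^{\otimes n}$
and $B^{\otimes n}$ to $\bar Q^{\otimes n}$. Hence
\begin{align*}
1-\TV(\bar P^{\otimes n},\bar Q^{\otimes n})
&\ge 1-\TV(A^{\otimes n},B^{\otimes n})
&&\text{by data processing}\\
&=\E\Bigl[\Bigl(\frac1n\sum_{j=1}^n|h_j(T)|^2\Bigr)^{n}\Bigr]
&&\text{by Lemmas \ref{lem:cauchy}, \ref{lem:swap} and \eqref{eq:rules}}\\
&\ge\E\prod_{j=1}^n|h_j(T)|^2
&&\text{by AM--GM}\\
&\ge\Bigl|\E\prod_{j=1}^nh_j(T)\Bigr|^2
&&\text{by Cauchy--Schwarz}\\
&=\bigl(1-\TV(\vec P,\vec Q)\bigr)^2
&&\text{by \eqref{eq:rules} and Lemma \ref{lem:cauchy}.}
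\end{align*}
This is \eqref{eq:main}, and the second claim follows from
$(1-\delta)^2\ge1-2\delta$. For \eqref{eq:ber}, take $P_j=\Ber(p_j)$ and
$Q_j=\Ber(q_j)$. Then $\bar P=\Ber(\bar p)$ and $\bar Q=\Ber(\bar q)$, and
data processing under the sum map gives
$\TV(\bar P^{\otimes n},\bar Q^{\otimes n})
\ge\TV(\Bin(n,\bar p),\Bin(n,\bar q))$.
\end{proof}

\medskip\noindent\textbf{Remark and open problems.}
The extra observation $y$ serves only to make the transform nonnegative, and
it is responsible for the square in \eqref{eq:main}. If every $h_j$ is
already nonnegative, as when $P_j$ and $Q_j$ are Gaussians of equal variance,
we may omit $y$. Then $H_{A,B}=\frac1n\sum_jh_j$, and the same chain, without
the Cauchy--Schwarz step, gives
$\TV(\vec P,\vec Q)\ge\TV(\bar P^{\otimes n},\bar Q^{\otimes n})$.
In general some loss is unavoidable: an example in \cite{Kon26a} shows that
\eqref{eq:ber} fails for $c>8/9$. The optimal constant therefore lies in
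$[1/2,\,8/9]$, both for Bernoulli and for general products. We do not settle
the conjecture of \cite{Kon26a} that \eqref{eq:ber} holds with $c=8/9$.

\medskip\noindent\textbf{Related work.}
The original proof of \eqref{eq:ber} in \cite{Kon26a} splits the coordinates
by the sign of $p_j-q_j$, bounds the distance between Poisson binomials from
above and below on each block, and merges the blocks by a separate lemma on
binomials. The closest work to ours is \cite{Kon26b}. Its proof distinguishes
two regimes according to the total squared Hellinger distance. In the harder
one, it linearizes a multilinear form, controls the remainder by moment
estimates, and passes to a square function by symmetrization and Khintchine's
inequality. A third proof comes from the characterization in \cite{Kon26c} of
the $f$-divergences that admit homogenization; it uses Poissonization, a
thinning inequality and Klass's estimates for independent sums. The proof
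above needs none of these steps. Nor does it need the constant-factor
approximations to $\TV$ between products obtained in \cite{AKVZ26,Smi26}.

Taken separately, our ingredients have precedents. Retaining the label $j$ and
then discarding it by data processing is the lifting argument of
\cite[Theorems~3 and~4]{Kon26b}, and $h_j$ is, up to a rescaling of $t$, the
Fourier transform of the measure $\eta_j$ that encodes $(P_j,Q_j)$ there.
That paper also applies AM--GM under an integral sign, to the Laplace
transform of the square function \cite[Lemma~10]{Kon26b}. The Hellinger
transform is classical \cite{LCY00}, and the AM--GM argument for real
exponents appears in \cite[Proposition~7.2]{Kon26c}. Smirnov
\cite[Lemma~2.1]{Smi26} passes from $(P,Q)$ to $(P\otimes Q,Q\otimes P)$ at
the cost of a factor of $2$, on the way to approximating
$\TV(\Ber(\vec p),\Ber(\vec q))$ by a one-dimensional integral. The identity
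$\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$ was applied to product measures in
\cite{Kon25}, and its Fourier form \eqref{eq:min}, which underlies
Lemma~\ref{lem:cauchy}, is the known spectral representation of the
intersection kernel \cite{VZ10}. Our contribution is the observation that, in
this representation, the swapped pairs have nonnegative transforms, so that
AM--GM can be applied to $\TV$ itself rather than to an approximation of it.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:cauchy}}
The variable $T$ is Cauchy with scale $\frac12$, so its characteristic
function is $\E e^{\ii uT}=e^{-|u|/2}$, $u\in\R$. For $a,b>0$, the choice
$u=\log(a/b)$ gives
\begin{equation}\label{eq:min}
\E\bigl[a^{\frac12+\ii T}\,b^{\frac12-\ii T}\bigr]
=\sqrt{ab}\;e^{-|\log(a/b)|/2}
=\min(a,b).
\end{equation}
If $ab=0$, the two outer expressions both vanish. Now put $a=P(x)$, $b=Q(x)$
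and integrate over $x$. Since $\int\sqrt{PQ}\dd\nu\le1$, Fubini's theorem
applies and yields
\[
\E\,H_{P,Q}(T)=\int\min(P,Q)\dd\nu=1-\TV(P,Q),
\]
as required.\qed

\subsection{Proof of Lemma \ref{lem:swap}}
Integrating out $y$ and summing over $j$ turns $A$ into $\bar P$ and $B$ into
$\bar Q$. In the integrand of $H_{A,B}$, the two weights $\frac1n$ contribute
$(\frac1n)^{\frac12+\ii t}(\frac1n)^{\frac12-\ii t}=\frac1n$. Therefore, by
\eqref{eq:rules},
\[
H_{A,B}
=\frac1n\sum_{j=1}^nH_{P_j\otimes Q_j,\;Q_j\otimes P_j}
=\frac1n\sum_{j=1}^nH_{P_j,Q_j}\,H_{Q_j,P_j}
=\frac1n\sum_{j=1}^n|h_j|^2,
\]
as required.\qed

\end{document}
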